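# How Many Single Labels Is a Label Distribution Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Label distribution learning* (LDL) observes the whole conditional distribution of the label at each training instance, while single-label learning observes one draw from it. For general models, one exact label distribution can replace arbitrarily many single labels. We prove that this cannot happen for a model that is convex in its probabilities or in its bounded logits, and we determine the largest possible advantage up to one logarithmic factor. Firstly, with $m$ labels and under any instance distribution, what $n$ label distributions achieve at accuracy $\varepsilon$ is matched by $\tilde O(mn/\varepsilon^2)$ single labels. This holds both for classification and for estimating the label distribution, and the maximum entropy model attains the bound. Secondly, if the learner chooses its instances adaptively in $R$ rounds of $n$, the corresponding number is $(\Theta(mn))^R/\varepsilon^2$. Consequently, a convex model is learnable from label distributions, even with adaptive queries, exactly when it is learnable from single labels.

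## Introduction

In single-label learning (SLL), a training instance comes with one label. In label distribution learning (Geng 2016), it comes with a probability vector over all labels. Such vectors arise from rating histograms, from panels of annotators, and from the outputs of a teacher network (Hinton, Vinyals, and Dean 2015). They are collected in the belief that they teach more than single labels do.

Wang and Geng (2019) began the learning theory of LDL. They proved risk bounds for three algorithms, AA-kNN, AA-BP and SA-ME, and showed that an accurate label distribution yields an accurate classifier. These results show that LDL works, but they do not compare the two kinds of supervision. Can label distributions make an unlearnable model learnable, and how many examples can they save?

Without an assumption on the model, the saving is unbounded. Take two labels, uniform instances $\mathbf x\in\{\pm1\}^M$, and the $M$ functions $\eta_j(\mathbf x,1)=\frac12+\frac{M+j}{4M}x_j$. One label distribution reveals $j$, whereas SLL needs $\Omega(\log M)$ examples. This is also the obstacle to proving lower bounds for LDL. The observations are noiseless real numbers, so there is no evident limit on the information they carry.

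In this paper, we show that convexity imposes such a limit. The assumption covers the Lipschitz class used for AA-kNN and the maximum entropy model SA-ME with bounded weights and inputs. It also covers the convex hull of the logit functions of AA-BP, whose outputs have the same Rademacher complexity as those of the networks. The idea is to mix the target with a small random combination of other members of the model. The mixture is again a legal target, and the added part acts as noise against every query. The contributions are as follows.

1) We prove *information bounds* for exact label distributions that depend only on the numbers of labels, queries and rounds, and on the size of the perturbation. They hold against adaptive learners.
2) We convert every LDL algorithm for a convex model into an SLL algorithm, for both classification and estimation. Hence the two paradigms have the same *learnable* convex models.
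3) We show that the cost of this conversion is *tight* up to one logarithmic factor, and up to a constant for passive estimation (Table 1).

Table 1: Single labels needed to match an LDL algorithm at accuracy $O(\varepsilon)$, for the worst convex model. The logit range is fixed, and $c,C$ are absolute constants.

| Label distributions used | Upper bound, estimation | Upper bound, classification | Lower bound, both tasks |
|---|---|---|---|
| $n$, passive | $O(mn/\varepsilon^2)$ | $O(mn\log(1/\varepsilon)/\varepsilon^2)$ | $\Omega(mn/\varepsilon^2)$ |
| $R$ adaptive rounds of $n$ | $(Cmn)^R\log(mn)/\varepsilon^2$ | $(Cmn)^R\log(mn/\varepsilon)/\varepsilon^2$ | $(cmn)^R/\varepsilon^2$, for $mn\ge1/c$ |

After reviewing related work and fixing notation, we prove the information bounds. We then derive the relation between LDL and SLL and show that it is tight. Three technical arguments are left to the appendices.

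## Related Work

The benefit of soft labels has mostly been studied for particular models or training procedures. Lopez-Paz et al. (2016) relate it to privileged information, and Menon et al. (2021) to a smaller variance of the empirical risk. Phuong and Lampert (2019) and Ghosh et al. (2026) study linear logistic models, where as many soft labels as dimensions determine the target. Boix-Adserà (2024) studies distillation with access to the teacher itself. Our results limit the statistical benefit for all algorithms and all convex models at once.

It is well known that an exact real label can encode the target (Bartlett, Long, and Williamson 1996). For this reason noiseless regression has a different theory from noisy regression (Attias et al. 2023), and the general reduction of Hopkins et al. (2022) needs finite or discretized labels. For two labels and the worst instance distribution, a comparison for convex models can be extracted from the fat-shattering dimension, since a convex class that shatters a set contains a cube on it. That argument does not cover a prescribed instance distribution or adaptive queries.

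The closest mathematical work concerns linear measurements. The inequality of Carl (1981) bounds the metric entropy of a symmetric convex set by the error of *deterministic* recovery. A learner is randomized, and only has to succeed on each target separately. For randomized nonadaptive recovery of the $\ell_1^M$ ball, Kunsch, Novak, and Wnuk (2024) prove a lower bound of order $\sqrt{\log M}$, and deduce that noncompact operators cannot be approximated nonadaptively. Corollary 11 below gives order $\log M$ and extends their conclusion to adaptive algorithms.

We use several earlier ideas. Geometric superpositions appear in the sparse recovery lower bound of Do Ba et al. (2010). Our Lemma 4 also follows from the dimension formula for self-similar measures of Feng and Hu (2009). Price and Woodruff (2013) show that, for a spike in isotropic Gaussian noise, each adaptive round multiplies the information by about the number of measurements. Their noise has $\ell_1$ norm of order $\sqrt M$, so it lies far outside the convex hull of the signals. The main new step here, Theorem 5, obtains such a bound with noise inside that hull. The algorithm in Lemma 14 adapts the shrinking procedure of Indyk, Price, and Woodruff (2011).

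## Preliminary

Let $\mathcal D$ be a distribution on an instance space $\mathcal X$, and let the labels be $1,\dots,m$ with $m\ge2$. Logarithms are natural, all maps are measurable, and $C,C_0,C_1,C_2$ denote absolute constants.

A *convex model* is a convex set $\mathcal F$ of functions $f:\mathcal X\to\mathbb R^m$ of one of two kinds.

- In a *linear model*, each $f(\mathbf x)$ is a probability vector, and the label distribution function is $\eta_f=f$. We put $B=2$.
- In a *softmax model*, $\eta_f=\mathrm{SF}\circ f$, where SF is the softmax function. Here $B\ge2$ is a number with $\|f(\mathbf x)-g(\mathbf x)\|_\infty\le B$ for all $f,g\in\mathcal F$ and all $\mathbf x$.

Estimation is measured by absolute loss, and classification by the excess error probability of a possibly randomized classifier $h$:

$$\mathrm{Dis}(\eta,\eta')=\mathbb E_{\mathbf x\sim\mathcal D}\|\eta(\mathbf x)-\eta'(\mathbf x)\|_1,\qquad \mathcal E(h,\eta)=\mathbb E\big[\max_y\eta(\mathbf x,y)-\eta(\mathbf x,h(\mathbf x))\big].$$

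We write $f$ for $\eta_f$ inside these expressions. A pointwise comparison gives

$$|\mathcal E(h,\eta)-\mathcal E(h,\eta')|\le \mathrm{Dis}(\eta,\eta').\tag{1}$$

When $h$ is the Bayes classifier of $\eta'$, this is the plug-in theorem of Wang and Geng (2019).

An *$(n,R)$-learner* works in $R$ rounds. In each round it selects $n$ instances, using $\mathcal D$, a random seed and all earlier answers, and receives their exact label distributions. Ordinary LDL is the case $R=1$ with instances drawn from $\mathcal D$. An *SLL algorithm* receives $N$ independent pairs with $\mathbf x\sim\mathcal D$ and $y\sim\eta_f(\mathbf x)$. Both may know $\mathcal F$ and $\mathcal D$. The *risk* of either is the supremum of its expected loss over $f\in\mathcal F$.

We use two standard results.

**Lemma 1.** (Boucheron, Lugosi, and Massart 2013) *For distributions $P,Q$ and bounded $\phi$,*
$$\mathbb E_P\phi\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\phi},$$
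*with equality when $dP\propto e^\phi dQ$.*

Take $P$ to be the joint law of $(U,V)$ and $Q$ the product of its marginals, so that $\mathrm{KL}(P\|Q)$ is the mutual information $I(U;V)$. If an event $E$ has $Q(E)\le p<1$, the choice $\phi=\log(1/p)\mathbf 1_E$ gives

$$P(E)\le\frac{I(U;V)+\log2}{\log(1/p)}.\tag{2}$$

**Lemma 2.** (Devroye and Lugosi 2001) *Given distributions $P_1,\dots,P_M$ and $N$ independent draws from $P$, the minimum distance estimate $\hat P\in\{P_1,\dots,P_M\}$ satisfies $\|\hat P-P\|_1\le3\min_j\|P_j-P\|_1+4t$, except with probability at most $2M^2e^{-2Nt^2}$.*

Finally, a small admixture changes a target only slightly. The proof is in the appendices.

**Lemma 3.** *Let $f_0,\dots,f_M\in\mathcal F$, let $g$ be a convex combination of $f_1,\dots,f_M$, and let $f=(1-\rho)f_0+\rho g$ with $\rho\in[0,1]$. Then*
$$\mathrm{Dis}(f,f_0)\le B\rho\qquad\text{and}\qquad \mathrm{Dis}(f,f_0)\le2e^{4B}\rho\max_j\mathrm{Dis}(f_j,f_0).$$

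## Information Bounds for Label Distributions

In both kinds of model, $\eta_f(\mathbf x)$ is determined by $m-1$ linear functionals of $f$, namely probabilities or differences of logits. We therefore study exact linear measurements first.

Throughout this section, $J_1,J_2,\dots$ are independent draws from a distribution $\mu$ with full support on $\{1,\dots,M\}$, and $0<\rho\le1/4$. The index $J_1$ is to be hidden, and the other indices supply the noise.

### One Round

**Lemma 4.** *For any $\mathbf a_1,\dots,\mathbf a_M\in\mathbb R^q$, the vector $Z=\sum_{l\ge1}\rho^{l-1}\mathbf a_{J_l}$ satisfies $I(J_1;Z)\le q\log(1/\rho)$.*

*Proof.* Let $\mathbf g$ be an independent standard Gaussian vector, and let $\varphi(s)$ be the differential entropy of $Z+s\mathbf g$. It is finite and nondecreasing for $s>0$. We have $Z=\mathbf a_{J_1}+\rho Z'$, where $Z'$ is a copy of $Z$ independent of $J_1$. Therefore

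$$I(J_1;Z+s\mathbf g)=\varphi(s)-\big(q\log\rho+\varphi(s/\rho)\big)\le q\log(1/\rho).$$

Let $s\to0$ and use lower semicontinuity of mutual information under weak convergence. □

### Several Rounds

An adaptive learner can concentrate later measurements on a few plausible values of $J_1$. It can also try to locate the noise and cancel it. To resist both, we use polynomially decaying weights with Gaussian perturbations, and we bound the information about every initial segment of the noise as well as about $J_1$.

Let $\gamma_2,\gamma_3,\dots$ be independent standard Gaussians, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^M$. Define

$$\mathbf z=\sum_{l\ge1}c_l\mathbf e_{J_l},\qquad c_1=1,\qquad c_l=\frac{\rho}{2l^2}+\sigma_l\gamma_l,\qquad \sigma_l=\frac{\rho^2}{2l^3}\quad(l\ge2).\tag{3}$$

The series converges absolutely almost surely, since $\mathbb E\sum_l|c_l|\le2$.

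**Theorem 5.** *Let $Y_t=A_t\mathbf z$ for $t=1,\dots,R$, where $A_t$ is a $q\times M$ matrix determined by $Y_1,\dots,Y_{t-1}$. Then*
$$I(J_1;Y_1,\dots,Y_R)\le(Cq)^R\log(q/\rho).$$

*Proof.* For $K\ge2$, put

$$U_K=(J_l,c_l)_{l\le K},\qquad W_K=(J_l)_{l>K},\qquad I_t(K)=I(U_K;Y_{\le t}\mid W_K).$$

Since $U_K$ and $W_K$ are independent, $I(U_K;Y_{\le t})\le I_t(K)$. Let $a_t=(C_0q)^t\log(qR/\rho)$. We prove by induction on $t$ that

$$I_t(K)\le a_t\log K\qquad\text{for all }K\ge2.\tag{4}$$

The theorem follows by taking $K=2$, because $\log(qR/\rho)\le2^R\log(q/\rho)$.

The case $t=0$ is trivial. Fix $t\ge1$ and $K$, and write $a=a_{t-1}$, $U=U_K$ and $W=W_K$. Let $A$ be the matrix obtained by stacking $A_1,\dots,A_t$. It is a function of $Y_{<t}$.

*Step 1: each round is a Gaussian channel.* Write

$$\mathbf z=\mathbf s+\mathbf b+\Sigma^{1/2}\mathbf g,$$

where

$$\mathbf s=\sum_{l\le K}c_l\mathbf e_{J_l},\qquad \mathbf b=\sum_{l>K}\frac{\rho}{2l^2}\mathbf e_{J_l},\qquad \Sigma=\sum_{l>K}\sigma_l^2\mathbf e_{J_l}\mathbf e_{J_l}^\top .$$

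Here $\mathbf b$ and $\Sigma$ are functions of $W$. Almost surely every index occurs in $W$, so $\Sigma$ is invertible. The vector $\mathbf g$ is standard Gaussian and independent of $(U,W)$.

Let $E_t$ be the row space of $A\Sigma^{1/2}$, with $E_0=\{0\}$. Let $P_t$ be the orthogonal projection onto $E_t\cap E_{t-1}^\perp$. It has rank at most $q$ and is determined by $(W,Y_{<t})$. Given $(W,Y_{<t})$, observing $Y_t$ is equivalent to observing

$$P_t\Sigma^{-1/2}\mathbf s+P_t\mathbf g.$$

Conditionally on $(U,W,Y_{<t})$, the component of $\mathbf g$ in $E_{t-1}^\perp$ is standard Gaussian on that space. This follows by induction over the rounds, since each round reveals one orthogonal component chosen from the past.

For $\mathbf v\in\mathbb R^k$ with $k\le q$, the KL divergence of $\mathcal N(\mathbf v,I)$ from the product of $k$ standard Cauchy laws is

$$\sum_{i\le k}\Big(\log\frac{\pi}{\sqrt{2\pi e}}+\mathbb E\log\big(1+(v_i+g_i)^2\big)\Big)\le q\log(2+\|\mathbf v\|_2^2),$$

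by Jensen's inequality. Mutual information is at most the average divergence from any fixed reference law. Hence

$$I_t(K)-I_{t-1}(K)=I(U;Y_t\mid W,Y_{<t})\le q\,\mathbb E\log\big(2+\|P_t\Sigma^{-1/2}\mathbf s\|_2^2\big).\tag{5}$$

*Step 2: later indices imitate the first $K$.* Say that a list $j_1,\dots,j_k$ *covers* $j$ if $A\mathbf e_j=\sum_i\beta_iA\mathbf e_{j_i}$ with all $|\beta_i|\le1$. Let $T>K$ be the least integer such that $J_{K+1},\dots,J_T$ covers each of $J_1,\dots,J_K$. The induction hypothesis implies

$$\mathbb E\log T\le C_1a\log K.\tag{6}$$

This estimate uses (4) for longer initial segments, and it is proved in the appendices.

*Step 3: the signal in (5) is small.* Let $\lambda=\sum_{l\le K}|c_l|$. By the definition of $T$, there is a vector $\mathbf v=\sum_{K<i\le T}\beta_i\mathbf e_{J_i}$ with $|\beta_i|\le\lambda$ and $A\mathbf v=A\mathbf s$. Then $\Sigma^{-1/2}(\mathbf s-\mathbf v)$ is orthogonal to $E_t$. Since $\|\Sigma^{-1/2}\mathbf e_{J_i}\|_2\le1/\sigma_i$, we obtain

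$$\|P_t\Sigma^{-1/2}\mathbf s\|_2\le\|\Sigma^{-1/2}\mathbf v\|_2\le\frac{\lambda T}{\sigma_T}=\frac{2\lambda T^4}{\rho^2}.$$

As $\mathbb E\lambda\le2$ and $a\ge\log(1/\rho)\ge1$, the expectation in (5) is at most

$$2\log6+8\,\mathbb E\log T+4\log(1/\rho)\le C_2a\log K.$$

Thus $I_t(K)\le(1+C_2q)a\log K$, which proves (4) with $C_0=1+C_2$. □

### Application to LDL

For an $(n,R)$-learner, define

$$\Gamma(\rho)=\begin{cases}(m-1)n\log(1/\rho)&\text{if }R=1,\\ (Cmn)^R\log(mn/\rho)&\text{if }R\ge2.\end{cases}$$

Its *view* $V$ consists of its seed and all answers, and determines its output.

**Theorem 6.** *Fix an $(n,R)$-learner and $f_1,\dots,f_M\in\mathcal F$. There are a random index $J\sim\mu$, a random $f\in\mathcal F$ and an event $G$, jointly independent of the seed, and a way of answering the queries, such that:*

1. *$\mathbb P(G)\ge1-\rho$;*
2. *on $G$, all answers are those of $f$, and $f=(1-\rho)f_J+\rho g$ for a convex combination $g$ of $f_1,\dots,f_M$;*
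3. *$I(J;V)\le\Gamma(\rho)$.*

*Proof.* Take $J=J_1$. By independence, it suffices to bound the information for each fixed seed.

If $R=1$, let $f=(1-\rho)\sum_l\rho^{l-1}f_{J_l}$ and let $G$ be the sure event. This is a convex combination of finitely many distinct functions, so it belongs to $\mathcal F$. The answers are determined by $(m-1)n$ fixed linear functionals of $f$, and Lemma 4 applies.

If $R\ge2$, take $\mathbf z$ from (3), and let $G$ be the event that $|\gamma_l|\le l/\rho$ for all $l\ge2$. Chebyshev's inequality gives $\mathbb P(G^c)\le\rho^2$. On $G$, all $c_l$ are nonnegative and $\sum_{l\ge2}c_l\le\rho$. Hence

$$f=\frac{\sum_jz_jf_j}{\sum_jz_j}$$

has the required form. Off $G$, set $f=f_J$.

Whether or not $G$ holds, answer a query $\mathbf x$ using the displayed ratio. If the ratio does not define a label distribution there, answer with the uniform distribution. Each answer is then a function of $m$ linear measurements of $\mathbf z$, one of which is the denominator. Theorem 5 applies with $q=mn$. □

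## Relation between LDL and SLL

### Classification

We assume only that the LDL algorithm classifies well. It need not estimate the label distribution.

**Theorem 7.** *Let $\mathcal F$ be a convex model and $\mathcal D$ any distribution. Suppose that an $(n,R)$-learner has classification risk at most $\varepsilon$. Then, for every $N\ge1$ and $0<\rho\le1/4$, some SLL algorithm with $N$ examples has classification risk at most*

$$\varepsilon+(B+1)\rho+\sqrt{\frac{\Gamma(\rho)}{2N}}.\tag{7}$$

*In particular, for $0<\alpha\le1$, risk $\varepsilon+\alpha$ is achieved with $O(mn\log(B/\alpha)/\alpha^2)$ single labels if $R=1$, and with $(Cmn)^R\log(mnB/\alpha)/\alpha^2$ single labels in general.*

*Proof.* First fix a prior $\mu$ on finitely many targets $f_1,\dots,f_M$, and run the learner as in Theorem 6. Write $h_v$ for its output on view $v$. Since $(f,G)$ is independent of the seed, $\mathbb E[\mathbf 1_G\,\mathcal E(h_V,f)]\le\varepsilon$. Equation (1) and Lemma 3 give

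$$\mathbb E\,\mathcal E(h_V,f_J)\le\varepsilon+(B+1)\rho.\tag{8}$$

Let $P_j$ be the law of $V$ given $J=j$, and let $Q=\sum_j\mu_jP_j$. Then $\sum_j\mu_j\mathrm{KL}(P_j\|Q)\le\Gamma(\rho)$.

We use $Q$ as the prior of a Gibbs classifier, in the standard way (Catoni 2007). Given $N$ single labels, let $\hat L(v)$ be the training error of $h_v$. Draw $v$ from $d\hat P\propto e^{-\beta\hat L}dQ$ and output $h_v$. Suppose that the target is $f_j$, and let $L(v)$ be the error probability of $h_v$. Hoeffding's lemma gives $\mathbb Ee^{\beta(L(v)-\hat L(v))}\le e^{\beta^2/8N}$ for each $v$. By Lemma 1 and Jensen's inequality,

$$\mathbb E\!\int\! L\,d\hat P\le\mathbb E\Big[\int\!\hat L\,d\hat P+\frac{\mathrm{KL}(\hat P\|Q)}{\beta}\Big]+\frac{\beta}{8N}\le\int\! L\,dP_j+\frac{\mathrm{KL}(P_j\|Q)}{\beta}+\frac{\beta}{8N}.$$

The second inequality holds because $\hat P$ minimizes the bracketed expression. Subtract the Bayes error, average over $j$, apply (8), and take $\beta=\sqrt{8N\Gamma(\rho)}$. The average excess error under $\mu$ is then at most (7).

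It remains to remove the prior. Identify an SLL algorithm with the map that sends a sample and a test instance to the distribution of the predicted label. These maps form a closed, bounded, convex subset of $L_2((\mathcal D\times\text{counting measure})^N\times\mathcal D;\mathbb R^m)$, which is therefore weakly compact. The average excess error is affine and weakly continuous in the map, and affine in the finitely supported prior. The minimax theorem (Fan 1953) gives one algorithm that satisfies (7) for every $f\in\mathcal F$. □

In the distribution-free setting, knowledge of $\mathcal D$ is unnecessary.

**Corollary 8.** *Let $\mathcal X$ be countable, and suppose that the hypothesis of Theorem 7 holds for every $\mathcal D$. Then one SLL algorithm with $2N$ examples, which does not know $\mathcal D$, has risk at most twice (7) for every $\mathcal D$.*

*Proof.* Pool the test instance with $2N-1$ training instances, and let $\mathcal D'$ be the empirical distribution of the pool. Given the pool, the first $N$ training instances are a sample without replacement, and the test instance is uniform among the other $N$.

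The proof of Theorem 7 applies to this sample and $\mathcal D'$, because the exponential moment bound also holds without replacement (Hoeffding 1963). The pointwise excess error is nonnegative. Its average over the other half of the pool is therefore at most twice its average under $\mathcal D'$. □

### Estimation of the Label Distribution

For estimation, Theorem 6 can be applied inside small balls. This removes the factor $\log(1/\varepsilon)$.

**Theorem 9.** *Let $\mathcal F$ be a convex model and $\mathcal D$ any distribution. Suppose that an $(n,R)$-learner has estimation risk at most $\varepsilon$, where $\varepsilon>0$. Then some SLL algorithm has estimation risk at most $512\varepsilon$, using $O(Bmn/\varepsilon^2)$ examples if $R=1$, and $B(Cmn)^R\log(mn)/\varepsilon^2$ examples in general.*

*Proof.* Put $\rho=e^{-4B}/128$ and $\Gamma=\Gamma(\rho)$. Let $r\ge128\varepsilon$. Suppose that $f_1,\dots,f_M\in\mathcal F$ lie in a Dis-ball of radius $r$ and are pairwise more than $r/8$ apart. Apply Theorem 6 with uniform $\mu$.

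On $G$, Lemma 3 gives $\mathrm{Dis}(f,f_J)\le r/32$. By Markov's inequality, the probability that $G$ holds and the output is more than $r/32$ from $f$ is at most $1/4$. Thus, with probability at least $1/2$, the output is within $r/16$ of $f_J$ and identifies $J$. Equation (2) with $p=1/M$ gives $M\le4e^{2\Gamma}$. Taking a maximal separated set, we conclude:

$$\text{every ball of }\mathcal F\text{ with radius }r\ge128\varepsilon\text{ contains an }(r/8)\text{-net of size at most }4e^{2\Gamma}.\tag{9}$$

Let $r_s=2^{1-s}$, and let $S\ge0$ be the first index with $r_S<128\varepsilon$. Start from any $g_0\in\mathcal F$, which is within $r_0$ of the target. At stage $s<S$, apply Lemma 2 to the net of the ball of radius $r_s$ about $g_s$, and call the result $g_{s+1}$. The lemma applies because Dis is the $L_1$ distance between the joint laws of $(\mathbf x,y)$.

Use $t=r_s/32$ and $O((\Gamma+S-s)/r_s^2)$ fresh examples, so that the stage fails with probability at most $4^{s-S}$. If the target is within $r_s$ of $g_s$ and the stage succeeds, then it is within $3r_s/8+r_s/8=r_{s+1}$ of $g_{s+1}$.

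Each stage moves the center by at most $r_s$. Hence a first failure at stage $s$ leaves a final error of at most $3r_s$. The expected error of $g_S$ is at most

$$r_S+\sum_{s<S}3r_s4^{s-S}\le4r_S<512\varepsilon.$$

The sample sizes sum to $O(\Gamma/\varepsilon^2)$. □

### Learnability

Call a model *learnable* under a kind of supervision if every positive risk is achieved with a finite budget of examples or queries. The following is the LDL counterpart of the theorem of Benedek and Itai (1991) on learning under a fixed distribution.

**Corollary 10.** *Fix a convex model, a distribution $\mathcal D$, and either task. The following are equivalent:*

1. *the model is learnable from adaptively queried label distributions;*
2. *it is learnable from label distributions at random instances;*
3. *it is learnable from single labels at random instances.*

*For estimation, they hold exactly when $\mathcal F$ is totally bounded in* Dis.

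*Proof.* A single label can be drawn from a label distribution, so 3 implies 2, and 2 implies 1. Theorems 7 and 9 show that 1 implies 3. For estimation, iterating (9) shows that 1 implies total boundedness, and Lemma 2 shows that total boundedness implies 3. □

The same argument gives a Carl-type inequality for randomized and adaptive algorithms.

**Corollary 11.** *Let $\mathcal K$ be a convex set of diameter at most $1$ in a normed space, and let $0<\varepsilon\le1/4$. Suppose that a randomized algorithm with $R$ rounds of $q$ exact linear measurements recovers each point of $\mathcal K$ with expected error at most $\varepsilon$. Then $4e^{2\Gamma}$ balls of radius $10\varepsilon$ cover $\mathcal K$, where $\Gamma=q\log(1/\varepsilon)$ if $R=1$, and $\Gamma=(Cq)^R\log(q/\varepsilon)$ in general.*

*Proof.* Take $M$ points more than $10\varepsilon$ apart, and use the construction of Theorem 6 with uniform $\mu$ and $\rho=\varepsilon$. For $R\ge2$, the denominator costs one extra measurement. With probability at least $1/2$, the output is within $4\varepsilon+\varepsilon$ of point $J$. Equation (2) gives $M\le4e^{2\Gamma}$. □

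For the simplex in $\ell_\infty^M$ and any fixed $\varepsilon<1/10$, this requires $\Omega(\log M)$ nonadaptive measurements, or $\Omega(\log\log M)$ adaptive ones.

## Tightness of the Bounds

### SA-ME

The maximum entropy model already achieves the largest passive advantage.

**Theorem 12.** *For all $m\ge2$ and $n\ge1$, there are a distribution $\mathcal D$ and a convex set of maximum entropy models, with $B=2$, such that $n$ random label distributions determine the target almost surely. For $0<\varepsilon\le1/100$, every SLL algorithm with risk at most $\varepsilon$ in either task needs more than $mn/(30000\varepsilon^2)$ examples.*

*Proof.* An instance is a pair $(p,\mathbf x)$, where $p$ is uniform on $\{1,\dots,\lfloor m/2\rfloor\}$. Independently, $\mathbf x=\mathbf e_i+\boldsymbol\zeta\in\mathbb R^n$, with $i$ uniform and $\boldsymbol\zeta$ uniform on $[-\frac1{2n},\frac1{2n}]^n$. The logits are

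$$f(p,\mathbf x)_y=\mathbf w_y\cdot\mathbf x+\mathbf 1\big[y\in\{2p-1,2p\}\big]\log m,\qquad\|\mathbf w_y\|_\infty\le1/4.$$

They are linear in $\mathbf x$ and in the one-hot encoding of $p$, and $|\mathbf w_y\cdot\mathbf x|\le3/8$. A label distribution reveals all the numbers $(\mathbf w_y-\mathbf w_m)\cdot\mathbf x$. Since $n$ draws of $\mathbf x$ are almost surely linearly independent, they determine $\eta_f$.

For the lower bound, it suffices by (1) to treat classification. We use Assouad's method. Put $\alpha=25\varepsilon$ and $\mathbf w_{2p-1}=-\mathbf w_{2p}=\alpha\mathbf s_p$, with independent uniform $\mathbf s_p\in\{\pm1\}^n$. If $m$ is odd, put $\mathbf w_m=0$.

On the cell $(p,i)$, we have $s_{p,i}\,\mathbf w_{2p-1}\cdot\mathbf x\ge\alpha/2$. The softmax normalizer lies between $2me^{-3/8}$ and $3me^{3/8}$. It follows that $s_{p,i}$ determines the Bayes label, and that every other label has excess error at least $\alpha/5$.

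Flipping $s_{p,i}$ changes only the logits of pair $p$, each by $2\alpha|x_i|$. Throughout the model, this pair has probability at most $e^{3/4}/m$ at instances with a different index. Instances with index $p$ have probability at most $3/m$, and $\mathbb Ex_i^2\le2/n$. Taylor's formula gives

$$\mathrm{KL}\big(\mathrm{SF}(\mathbf u)\|\mathrm{SF}(\mathbf u+\mathbf v)\big)\le\tfrac12\max_{0\le t\le1}\sum_y\mathrm{SF}(\mathbf u+t\mathbf v)_y\,v_y^2.$$

The divergence per example is thus at most $\frac12\cdot\frac6m\cdot4\alpha^2\cdot\frac2n=24\alpha^2/(mn)$.

If $N\le mn/(48\alpha^2)$, Pinsker's inequality bounds the total variation between the two sample laws by $1/2$. Averaged over the signs, the algorithm then misses the Bayes label at each instance with probability at least $1/4$. Its risk is at least $\alpha/20>\varepsilon$. □

### Adaptive Queries

The exponent $R$ is also necessary, even if the SLL algorithm may choose its instances.

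**Theorem 13.** *For every $\theta\in(0,1)$ there is $c>0$ with the following property. Whenever $mn\ge1/c$, $R\ge1$ and $0<\varepsilon\le1/10$, there are a linear convex model and a distribution on which an $(n,R)$-learner has risk at most $\theta\varepsilon$ in both tasks. Achieving risk $\varepsilon$ in either task requires at least $(cmn)^R/\varepsilon^2$ single labels, even at adaptively chosen instances.*

The proof uses the following lemma, whose details are in the appendices.

**Lemma 14.** *Let $H\ge1$ be an integer, let $k\ge8$ be a multiple of $4$, and put $M=16^{(k/4)^R}$. A randomized algorithm with $R$ rounds of $H(k+1)$ linear measurements, with coefficients in $[0,1]$, returns for every probability vector $\boldsymbol\lambda\in\mathbb R^M$ a probability vector $\hat{\boldsymbol\lambda}$ with*
$$\mathbb E\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|_2^2\le34/H+2^{2-k}.$$

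*Proof of Theorem 13.* Put $\alpha=10\varepsilon$ and $H=\lceil6800/\theta^2\rceil$. Let $k$ be the largest multiple of $4$ with $H(k+1)\le(m-1)n$. For small enough $c$, we have $k\ge\max\{8,mn/(4H)\}$, and the bound in Lemma 14 is at most $(\theta/10)^2$.

The model is indexed affinely by probability vectors $\boldsymbol\lambda\in\mathbb R^M$, and has two kinds of instance.

- At $\mathbf x\in\{\pm1\}^M$, labels $1$ and $2$ have probabilities $(1\pm\alpha\boldsymbol\lambda\cdot\mathbf x)/2$. The distribution $\mathcal D$ is uniform on these instances.
- At a matrix $A\in[0,1]^{(m-1)\times M}$, label $y<m$ has probability $\frac1m\big(1-\frac\alpha m(A\boldsymbol\lambda)_y\big)$, and label $m$ has the remaining mass.

A label distribution of the second kind reveals $A\boldsymbol\lambda$. Hence an $(n,R)$-learner can run Lemma 14. Its estimation risk is at most $\alpha\,\mathbb E\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|_2\le\theta\varepsilon$, and (1) gives the same bound for classification.

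Now let $\boldsymbol\lambda=\mathbf e_J$ with $J$ uniform. At every instance, the label distribution has $\chi^2$ divergence at most $\alpha^2$ from a fixed uniform distribution, on two labels or on $m$ labels. By the chain rule, $N$ adaptively chosen single labels carry at most $N\alpha^2$ nats about $J$.

For a classifier $h$, put $s(\mathbf x)=\mathbb P(h(\mathbf x)=1)-\mathbb P(h(\mathbf x)=2)$. Its excess error is at least $\frac\alpha2(1-\mathbb E_{\mathbf x}[s(\mathbf x)x_J])$. By Bessel's inequality, at most four indices $j$ have $\mathbb E_{\mathbf x}[s(\mathbf x)x_j]\ge1/2$.

Suppose that $N\alpha^2\le\frac14\log M=(k/4)^R\log2$. Since $M\ge256$, Equation (2) with $p=4/M$ shows that $J$ is among these indices with probability at most $1/2$. The classification risk is then at least $\alpha/8>\varepsilon$. By (1), the same lower bound holds for estimation. Decreasing $c$ if necessary completes the proof. □

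## Conclusion

For convex models, label distributions and single labels make the same problems learnable. In passive learning, one label distribution is worth at most about $m/\varepsilon^2$ single labels, and the maximum entropy model attains this value. With $R$ adaptive rounds of $n$ queries, the total worth can reach $(\Theta(mn))^R/\varepsilon^2$ and, up to one logarithmic factor, no more.

We have not determined whether the logarithmic factors in Table 1 are necessary. The conversions are statistical and need not be computationally efficient, so they leave room for label distributions to save running time.

## Appendices

### Proof of Lemma 3

For linear models, both bounds follow from the triangle inequality. For a softmax model, fix $\mathbf x$ and write $g=\sum_jw_jf_j$. Put $\mathbf p=\eta_{f_0}(\mathbf x)$, $\mathbf v_j=\log(\eta_{f_j}(\mathbf x)/\mathbf p)$ coordinatewise, and $\mathbf v=\sum_jw_j\mathbf v_j$.

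Each $\mathbf v_j$ differs from $f_j(\mathbf x)-f_0(\mathbf x)$ by a constant vector, and its entries cannot all be positive or all be negative. Thus $\|\mathbf v_j\|_\infty\le2B$, and the entries of $\mathbf v$ lie in an interval of length $2B$.

The path $\mathbf p_t=\mathrm{SF}(\log\mathbf p+t\mathbf v)$ reaches $\eta_f(\mathbf x)$ at $t=\rho$, and

$$\Big\|\frac{d\mathbf p_t}{dt}\Big\|_1=\mathbb E_{y\sim\mathbf p_t}\big|v_y-\mathbb E_{y'\sim\mathbf p_t}v_{y'}\big|.$$

This is at most $B$, which gives the first bound.

For the second, note that $\mathbf p_t\le e^{2B}\mathbf p$ for $0\le t\le1$, and that $|u|\le e^{2B}|e^u-1|$ for $|u|\le2B$. The same derivative is therefore at most

$$2e^{2B}\sum_jw_j\,\mathbb E_{y\sim\mathbf p}|v_{j,y}|\le2e^{4B}\sum_jw_j\|\eta_{f_j}(\mathbf x)-\mathbf p\|_1.$$

Integrate over $t\in[0,\rho]$ and over $\mathbf x$. □

### Proof of Equation (6)

Put $D=qR$, so that $A$ has at most $D$ rows and $a\ge\max\{1,\log D\}$. The induction hypothesis gives

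$$I(J_1,\dots,J_L;A)\le a\log L\qquad\text{for every }L\ge2.\tag{10}$$

First consider a fixed matrix $A$. In any finite list of indices, at most $D$ entries fail to be covered by the other entries. Indeed, among the corresponding columns, choose a basis of their span with maximal volume. By Cramer's rule, every other column in the list has coefficients of absolute value at most $1$ in this basis.

By exchangeability, a draw from $\mu$ fails to be covered by $k$ further draws with probability at most $D/(k+1)$. Let $k_A(j)$ be the least $k\ge1$ for which $k$ independent draws cover $j$ with probability at least $1/2$. It is at most $\lceil1/\mu_j\rceil$. Markov's inequality gives

$$\mu\{j:k_A(j)>s\}\le2D/s\qquad\text{for all }s>0.$$

Now let $A$ be the actual random matrix, and put $\kappa=\max_{l\le K}k_A(J_l)$. Under the product of the laws of $A$ and $(J_1,\dots,J_K)$, we would have $\mathbb P(\kappa>s)\le2DK/s$, and hence $\mathbb E\sqrt\kappa\le2\sqrt{2DK}$. Lemma 1 with $\phi=\frac12\log\kappa$, together with (10), gives

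$$\mathbb E\log\kappa\le2a\log K+\log(8DK).\tag{11}$$

For an integer $k\ge2K$, let $F_k$ be the event that some $J_l$ with $l\le K$ has $k_A(J_l)\le k$ but is not covered by $J_{K+1},\dots,J_{K+k^2}$. If $A$ were independent of all the indices, splitting this list into $k$ blocks would bound the probability of $F_k$ by $K2^{-k}\le2^{-k/2}$. Since $K+k^2\le k^3$, Equations (2) and (10) give

$$\mathbb P(F_k)\le\frac{3a\log k+\log2}{(k/2)\log2}\le\frac{12a}{\sqrt k}.$$

If $T>k^3$, then either $\kappa>k$ or $F_k$ occurs. Put $u_0=\log(4Ka^2)$. For $u\ge u_0$, take $k=\lfloor e^u\rfloor\ge e^u/2\ge2K$. As $\kappa$ is an integer,

$$\mathbb P(T>e^{3u})\le\mathbb P(\kappa>e^u)+17ae^{-u/2}.$$

Integrating over $u$ yields $\mathbb E\log T\le3(u_0+\mathbb E\log\kappa+13)$. By (11), this is at most $C_1a\log K$. The constant $C_1$ does not depend on $C_0$, as the induction requires. □

### Details of Proof of Lemma 14

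Assign the indices independently and uniformly to $H$ buckets, which are processed in parallel. Put $\nu_1=1/16$ and $\nu_{t+1}=\nu_t^{k/4}$, so that $\nu_2=2^{-k}$ and $\nu_{R+1}=1/M$.

Within a bucket, let $S_1$ be the set of its indices. In round $t$, draw independent uniform $\mathbf u_i\in[0,1]^k$ for $i\in S_t$. With $k+1$ measurements, obtain the mass $\lambda(S_t)=\sum_{i\in S_t}\lambda_i$ and the mean $\bar{\mathbf u}=\sum_{i\in S_t}\lambda_i\mathbf u_i/\lambda(S_t)$. Set

$$S_{t+1}=\{i\in S_t:\|\mathbf u_i-\bar{\mathbf u}\|_\infty\le\nu_t\},$$

or $S_{t+1}=\emptyset$ if the mass is zero. Finally, place the whole bucket mass $w=\lambda(S_1)$ on a member of $S_{R+1}$. If that set is empty, use any member of the bucket. Buckets with $w=0$ contribute no error and are ignored.

Let $j$ be the heaviest index in the bucket. Call the bucket *clean* if $w-\lambda_j\le\nu_1\lambda_j$. In a clean bucket, consider the invariant

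$$j\in S_t,\qquad\lambda(S_t\setminus\{j\})\le\nu_t\lambda_j.$$

It implies $\|\bar{\mathbf u}-\mathbf u_j\|_\infty\le\nu_t$, so $j$ survives round $t$. Another index $i$ survives only if $\|\mathbf u_i-\mathbf u_j\|_\infty\le2\nu_t$. This has probability at most $(4\nu_t)^k\le\nu_t^{k/2}=\nu_{t+1}^2$.

By Markov's inequality, the invariant fails at the next round with probability at most $\nu_{t+1}$. In the last round, some other index survives with probability at most $M\nu_{R+1}^2=\nu_{R+1}$. A clean bucket therefore returns $j$ except with probability at most $\sum_{t\ge2}\nu_t\le2^{1-k}$.

Put $\chi=w^2-\sum_{i\in S_1}\lambda_i^2$, so that $\chi\ge w(w-\lambda_j)$. The squared error in the bucket is always at most $2w^2$. If $j$ is returned, it is at most $2(w-\lambda_j)^2\le2\chi$. If the bucket is not clean, then $w^2\le17\chi$. In all cases, the expected squared error given the assignment to buckets is at most $34\chi+2^{2-k}w^2$.

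The sum of $\chi$ over the buckets is the sum of $\lambda_i\lambda_{i'}$ over ordered pairs of distinct indices that share a bucket. Its expectation is at most $1/H$. The sum of $w^2$ is at most $1$, and the lemma follows. □

## References

Attias, I.; Hanneke, S.; Kalavasis, A.; Karbasi, A.; and Velegkas, G. 2023. Optimal learners for realizable regression: PAC learning and online learning. In *NeurIPS*.

Bartlett, P. L.; Long, P. M.; and Williamson, R. C. 1996. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences* 52(3):434–452.

Benedek, G. M., and Itai, A. 1991. Learnability with respect to fixed distributions. *Theoretical Computer Science* 86(2):377–389.

Boix-Adserà, E. 2024. Towards a theory of model distillation. arXiv:2403.09053.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

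Carl, B. 1981. Entropy numbers, s-numbers, and eigenvalue problems. *Journal of Functional Analysis* 41(3):290–306.

Catoni, O. 2007. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Devroye, L., and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.

Do Ba, K.; Indyk, P.; Price, E.; and Woodruff, D. P. 2010. Lower bounds for sparse recovery. In *SODA*.

Fan, K. 1953. Minimax theorems. *Proceedings of the National Academy of Sciences* 39(1):42–47.

Feng, D.-J., and Hu, H. 2009. Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics* 62(11):1435–1500.

Geng, X. 2016. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering* 28(7):1734–1748.

Ghosh, A.; Yu, B.; Warmuth, M.; and Bartlett, P. 2026. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

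Hinton, G.; Vinyals, O.; and Dean, J. 2015. Distilling the knowledge in a neural network. arXiv:1503.02531.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Hopkins, M.; Kane, D. M.; Lovett, S.; and Mahajan, G. 2022. Realizable learning is all you need. In *COLT*.

Indyk, P.; Price, E.; and Woodruff, D. P. 2011. On the power of adaptivity in sparse recovery. In *FOCS*.

Kunsch, R. J.; Novak, E.; and Wnuk, M. 2024. Randomized approximation of summable sequences: adaptive and non-adaptive. *Journal of Approximation Theory*.

Lopez-Paz, D.; Bottou, L.; Schölkopf, B.; and Vapnik, V. 2016. Unifying distillation and privileged information. In *ICLR*.

Menon, A. K.; Rawat, A. S.; Reddi, S.; Kim, S.; and Kumar, S. 2021. A statistical perspective on distillation. In *ICML*.

Phuong, M., and Lampert, C. H. 2019. Towards understanding knowledge distillation. In *ICML*.

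Price, E., and Woodruff, D. P. 2013. Lower bounds for adaptive sparse recovery. In *SODA*.

Wang, J., and Geng, X. 2019. Theoretical analysis of label distribution learning. In *AAAI*.
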